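# Recurrent Memory for Any Measure: The Cost of Online Projection Is a Fractional Covering Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recurrent model must summarize its history without ever seeing it again. HiPPO formalized this as online function approximation under time-varying measures, and derived updates for polynomial approximants and particular measures. We determine the memory this problem requires for every family of measures and arbitrary approximants. Suppose that an offline compressor, which sees the whole history, meets a given tolerance with $b$ bits at each query time. Then a randomized recurrent state of $O(\kappa\,(b+\log^5(2dT/\delta))/\delta^2)$ bits matches its error to within $\delta$ times the tolerance, on $d$-dimensional sequences of length $T$. The *breadth* $\kappa$ is a fractional covering number that depends only on the measures and tolerances. For every family, some compressor of vector-valued signals forces $\Omega(\kappa b)$ bits. Every family in which the past only loses importance has breadth 1. For these families, recurrence costs a constant factor and an additive polylogarithm, whatever the data and the compressor. The results concern the size of the state, not the time needed to update it.

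## 1 Introduction

Sequence models need a representation of the past. A model that retains its context can compress it afresh whenever a summary is needed. A recurrent model has only its previous summary and the newest input. It must rewrite that summary at every step, so errors may accumulate, and what it discards is lost permanently.

HiPPO [1] turned this into a mathematical problem. At each time, a measure says how much each past moment matters, and the memory should hold the best approximation of the history under that measure. That paper and its successors [2, 3, 4] derive linear recurrences for polynomials and related bases. Real signals, however, are often compressed far better by sparse dictionaries or learned codecs, and most measures yield no closed recurrence. A complete account should (i) allow any measures, (ii) compete with any compressor, and (iii) come with a lower bound against every recurrent architecture.

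We give such an account for squared error, counting memory in bits.

- We associate a number $\kappa$ with each family of measures. Matching the worst $b$-bit offline compressor takes $\Theta(\kappa b)$ bits of state, once $b$ exceeds a polylogarithm and the inputs have enough channels (Section 2.2).
- All forgetting curves have $\kappa=1$. Delayed windows and the Chebyshev weight have large breadth, so no choice of architecture makes them cheap (Section 2.3).
- The upper bound rests on a sketch that randomizes each part of the history once and afterwards rewrites it only losslessly (Section 3). This avoids the multiplicative logarithms of general streaming reductions.

Appendix A discusses earlier work, and Appendices B–E contain the proofs.

## 2 The Framework: Online Projection onto Arbitrary Codebooks

Section 2.1 states the problem, Section 2.2 solves it, and Section 2.3 evaluates the answer on concrete measures. The letter $C$ and the notation $O(\cdot)$ refer to absolute constants.

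### 2.1 Problem Setup

**Measures and tolerances.** A signal is $f=(f_1,\dots,f_T)$ with $f_x\in\mathbb R^d$ and $T\ge2$. At time $t$ we are given a measure $\mu^{(t)}$ on $\{1,\dots,t\}$ and a tolerance $\varepsilon_t>0$. Put

$$w_t(x)=\mu^{(t)}(x)/\varepsilon_t^2,\qquad \langle f,g\rangle_t=\sum_{x\le t}w_t(x)\,f_x\cdot g_x .$$

Thus $\|f-g\|_t\le1$ means that the $L_2(\mu^{(t)})$ error is within tolerance. We assume that the weights are not all zero.

**Offline compressors.** Let $b\ge1$ be an integer. A *$b$-bit task* consists of a set $A$ of query times and, for each $t\in A$, a nonempty codebook $\mathcal G_t\subset(\mathbb R^d)^t$ of size at most $2^b$. The codebooks at different times need not be related. The offline error is

$$e_t(f)=\min_{g\in\mathcal G_t}\|f-g\|_t .$$

A signal is *admissible* if $e_t(f)\le1$ for all $t\in A$.

A net of bounded polynomials gives the HiPPO problem at finite precision. Other choices are splines with free knots, sparse expansions, the outputs of a neural decoder, or the outputs of all programs shorter than $b$ bits. One-hot vectors give token sequences under weighted Hamming error.

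**Recurrent memories.** An $M$-bit memory has a fixed initial state, updates

$$c_t=F_t(c_{t-1},f_t;\omega)\in\{0,1\}^M,$$

and outputs $D_t(c_t;\omega)$. The maps are arbitrary and may depend on the task. The seed $\omega$ is drawn once, independently of $f$, like a set of random network weights. We count the state carried between steps. We do not count the seed or the workspace used within a step.

**Definition 1.** A memory *solves a task to accuracy $\delta$* if, for every admissible $f$, with probability at least $1-1/T$ it outputs at every $t\in A$ some $g^{(t)}\in\mathcal G_t$ with

$$\|f-g^{(t)}\|_t\le e_t(f)+\delta. \tag{1}$$

Let $\operatorname{mem}(w,b,\delta)$ be the least $M$ that suffices for every $b$-bit task.

### 2.2 General Measures: Breadth Determines the Memory

**Definition 2.** The *breadth* $\kappa(w)$ is the maximum of

$$\sum_{x\le s}\sigma_x\max_{\tau\in A}w_\tau(x)$$

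over all times $s$, nonempty sets $A\subset\{s,\dots,T\}$, and $\sigma\ge0$ such that $\sum_{x\le s}\sigma_xw_\tau(x)\le1$ for every $\tau\in A$.

Think of $\sigma_x$ as the energy of the input at time $x$. If each future query sees at most one unit of past energy, then $\kappa$ bounds the energy that matters to at least one of them. By linear programming duality, $\kappa$ is also the least number such that every pair $(s,A)$ admits coefficients $\lambda_\tau\ge0$ with

$$\sum_{\tau\in A}\lambda_\tau\le\kappa,\qquad \sum_{\tau\in A}\lambda_\tau w_\tau(x)\ge\max_{\tau\in A}w_\tau(x)\quad(x\le s). \tag{2}$$

We always have $1\le\kappa\le T$.

**Theorem 1.** *For every family $w$, every $b$, and every $\delta\in(0,1]$,*

$$\operatorname{mem}(w,b,\delta)\le C\,\kappa(w)\,\frac{b+\ln^5(2dT/\delta)}{\delta^2}.$$

*If $d\ge6b$, then*

$$\operatorname{mem}(w,b,\delta)\ge\frac{\kappa(w)\,b}{100}-1 .$$

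*The lower bound holds even if outputs outside the codebooks are allowed.*

### 2.3 Measure Families and Their Breadth

Call $w$ *fading* if $w_{t+1}(x)\le w_t(x)$ whenever $x\le t<T$. With nondecreasing tolerances, this includes the sliding window (LegT), exponential (LagT) and scaled uniform (LegS) measures of [1], and every nonincreasing function of age. Different inputs may also fade on different schedules.

**Proposition 2.**

1. *Every fading family has $\kappa=1$.*
2. *With constant tolerance and $T\ge2\theta+\ell$, the uniform measure on ages $\theta,\dots,\theta+\ell-1$ has $1+\theta/\ell\le\kappa\le4+2\theta/\ell$.*
3. *With constant tolerance and $T\ge2\theta$, the Chebyshev weight $((a+1)(\theta-a))^{-1/2}$ on ages $a=0,\dots,\theta-1$ has $\sqrt\theta/\pi\le\kappa\le\sqrt\theta$.*

Thus two measures on the same window can differ in memory cost by a factor of order $\sqrt\theta$. The Chebyshev weight is expensive because each input regains importance just before it leaves the window.

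## 3 Fading Measures: Recurrence at Constant Cost

For fading measures, admissibility can be dropped. The memory may *abstain* when the history is incompressible, and it recovers as soon as the history is compressible again.

**Theorem 3.** *Let $w$ be fading and $\delta\in(0,1]$. Every $b$-bit task has a memory of $C(b+\ln^5(2dT/\delta))/\delta^2$ bits with the following property. For every signal $f$, with probability at least $1-1/T$, the memory answers at every $t\in A$ with $e_t(f)\le1$, and every answer lies in $\mathcal G_t$ and satisfies (1).*

**Arbitrary data distributions.** Let $f$ be random, with any law. Suppose that at each time some $b$-bit offline code exceeds error $\varepsilon_t$ with probability at most $p$. Then, at each time, the memory of Theorem 3 abstains or exceeds error $(1+\delta)\varepsilon_t$ with probability at most $p+1/T$. No stationarity or smoothness is needed.

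**Dependence on accuracy.** The factor $\delta^{-2}$ is necessary even for scalar inputs under LegS.

**Proposition 4.** *Let $d=1$, let $\mu^{(t)}$ be uniform on $\{1,\dots,t\}$, and let $\varepsilon_t^2=2/t$. If $\delta\le1/8$ and $T\ge b/\delta^2$, then $\operatorname{mem}(w,b,\delta)\ge b/(64\delta^2)-1$.*

**The underlying sketch.** Both upper bounds follow from one result. If the history can be roughly described in $B$ bits, then $O(B)$ bits of state estimate it to precision about $B^{-1/2}$ in any fixed direction.

**Theorem 5.** *Let $w$ be fading and $B\ge C\ln^5(2dT)$. Let $\mathcal C_t\subset(\mathbb R^d)^t$, for $1\le t\le T$, be nonempty sets with $\sum_t|\mathcal C_t|\le e^B$. There is a memory of $O(B)$ bits that at each time either abstains or returns a signal $\tilde f^{(t)}$. For every $f$ there is an event $\mathcal E$ of probability at least $1-1/(2T)$ such that:*

*(a) On $\mathcal E$, the memory answers at every $t$ with $\min_{g\in\mathcal C_t}\|f-g\|_t\le1$.*

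*(b) For every $t$, every fixed signal $\varphi$, and every $\alpha\ge\ln^3(dTB)$,*

$$\Pr\Big[\mathcal E,\ \text{it answers at }t,\ \ |\langle\tilde f^{(t)}-f,\varphi\rangle_t|>C\sqrt{\alpha/B}\,\|\varphi\|_t\Big]\le2e^{-\alpha}.$$

The construction splits each input into *items* with expiry times, so that fading becomes deletion. Items are gathered into $O(\log^2(dTB))$ stored *pieces*. Each piece is converted once into a noisy copy of a nearby codeword and a noisy sketch of the residual.

These noisy objects are points of Poisson processes contained in the seed. Such a point has a short exact description relative to any fixed nearby vector. When the best codeword changes, the description changes but the point does not, so no error accumulates.

**From fading to general measures.** For Theorem 1 we apply the sketch to the envelope $\max_{\tau\ge t}w_\tau(x)$, which is fading. A metric form of Shearer's inequality shows that admissible signals have a code of $O(\kappa b)$ bits under this envelope.

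## 4 Conclusion

The worst-case cost of making a compressor recurrent is governed by a covering number of the measures. When importance only fades, the cost is a constant factor and an additive polylogarithm. In that setting, a larger gap between a recurrent model and an offline compressor must come from computation, parameterization or training.

Our update uses exhaustive search and is not a practical layer. It remains open to make it efficient for structured codebooks, to handle inputs that depend on the seed, and to treat non-Euclidean losses.

## A Related Work

**Online function approximation.** The formulation through time-varying measures is due to [1] and was extended in [2, 3, 4]. Amnesic approximation [5] earlier allowed the error of a piecewise linear summary to grow with age. These works fix the form of the approximant. We know of no earlier characterization of the memory required by an arbitrary family of measures.

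**Compressed sensing.** A signal near a set of $2^b$ points can be recovered from $O(b)$ Gaussian measurements [10, 11]. For LegS and LagT, such measurements can be maintained by a linear recurrence, which gives $O(b)$ real numbers of state. For those two measures, Theorem 3 replaces real numbers by bits. For general measures, one must also remove expired data from the sketch.

**Streaming with decay.** Time decay was studied in [6], and items with individual expiry times in [9]. The closest general reduction is [7], which turns offline coresets into coresets for polynomial decay at the cost of multiplicative logarithms in the stream length. For clustering without decay, [8] reduces such factors to powers of $\log\log$.

**Online versus offline bits.** Recurrent rates can strictly exceed offline rates [13]. In high-dimensional mean estimation the ratio can be logarithmic [12]. A constant ratio is therefore not a general property of streaming problems.

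**Techniques.** We borrow several ideas:

- Poisson sampling and rank coding come from [14, 15]. Lemma 6 is a simple form of their results.
- The periodic signatures are from [16].
- The reweighting argument follows Clarkson [17].
- The interval tree adapts the q-digest [18].
- Correcting a coarse quantizer with an unbiased residual sketch appears in [19].
- Lemma 10 adapts Shearer's inequality [20], whose tightness through fractional packing appears in [21].
- The $\delta^{-2}$ law parallels the one for inner product sketches [22].

## B Technical Preliminaries

Appendices B–D prove Theorem 5. Throughout them, set

$$n=\tfrac12dT(T+1),\quad \Lambda=\lceil C_0\ln(dTB)\rceil,\quad J=\Lambda^2,\quad k=\lceil B/J\rceil,\quad \rho=1/\Lambda,\quad Q=200n^2k .$$

Here $C_0$ is a large absolute constant. The hypothesis on $B$, with its constant chosen after $C_0$, gives $B\ge\Lambda^5$. Hence

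$$k\ge\Lambda^3,\qquad J\Lambda\le B/J,\qquad\sqrt{B\Lambda}\le B/J,\qquad\rho^2/k\le1/B,\qquad\ln Q=O(\Lambda). \tag{3}$$

An event is *rare* if its probability is at most $(dT)^{O(1)}e^{-\Lambda}$. A union of $(dT)^{O(1)}$ rare events is rare. We write $|v|_P$ for the Euclidean norm of $v$ on a set $P$ of coordinates.

### B.1 Poisson Sampling

Take a Poisson process of Lebesgue intensity on $\mathbb R^\ell\times(0,\infty)$. For a positive probability density $p$, give the point $(y,s)$ the *$p$-key* $s/p(y)$. By the mapping theorem, the pairs (position, key) form a Poisson process of intensity $p(y)\,dy\,ds$. So the position $Y$ of the point with least key has density $p$. We call $Y$ the *Poisson sample* of $p$.

**Lemma 6.** *Let $q$ be another positive probability density and let $K\ge0$. Except with probability $2e^{-\Lambda}$, if $p(Y)/q(Y)\le e^K$, then the rank of $Y$ in the order of $q$-keys can be written in $O(K+\Lambda)$ bits.*

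*In particular, let $p=N(v,\nu^2I)$ and $q=N(u,\nu^2I)$. Except with probability $3e^{-\Lambda}$, the rank takes $O(|v-u|^2/\nu^2+\Lambda)$ bits.*

*Proof.* The least $p$-key is at most $\Lambda$ except with probability $e^{-\Lambda}$. The $q$-key of $Y$ is then at most $\Lambda e^K$. The expected number of $q$-keys below this value is $\Lambda e^K$, so the number exceeds $\Lambda e^{K+\Lambda}$ with probability at most $e^{-\Lambda}$.

In the Gaussian case put $a=(v-u)/\nu$. The log ratio is $|a|^2/2+\langle\xi,a\rangle$ with $\xi$ standard Gaussian. Since $\mathbb Ee^{\langle\xi,a\rangle-|a|^2/2}=1$, it exceeds $|a|^2+\Lambda$ with probability at most $e^{-\Lambda}$. ∎

### B.2 A Gaussian Sample with Compressible Prefixes

The next lemma lets the memory stop paying for coordinates as they expire.

**Lemma 7.** *Let $U$ be a family of at most $e^B$ vectors in $\mathbb R^\ell$, where $\ell\le n$, and let $v\in U$. Using an independent Poisson process for each subinterval of $\{1,\dots,\ell\}$, one can draw $y\sim N(v,I/B)$ with the following property. For each fixed $u\in\mathbb R^\ell$ and $m\le\ell$, outside a rare event, the prefix $y_{\le m}$ has a description of*

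$$O\big(B|v-u|_{\le m}^2+B/J\big)$$

*bits that can be decoded from $U$, $u$ and the processes.*

*Proof.* **A potential.** Write $y=v+\xi/\sqrt B$, and put $a_g=\sqrt B(g-v)$ for $g\in U$. Define

$$Z(j)=\sum_{g\in U}\exp\big(\langle\xi,a_g\rangle_{\le j}-\tfrac12|a_g|_{\le j}^2\big).$$

Let $Z'(j)$ be the part of this sum with $|a_g|^2_{\le j}\le16B$. Let $\Phi(j)=\mathbb E\ln Z'(j)$ for standard Gaussian $\xi$.

The term $g=v$ gives $Z'\ge1$, so $\Phi\ge0$. Also $\Phi(0)\le B$. Each term is a martingale in $j$, and the index set of $Z'$ shrinks as $j$ grows. By Jensen's inequality, $\Phi$ is nonincreasing.

The function $\ln Z'(j)$ is $4\sqrt B$-Lipschitz in $\xi$. By Gaussian concentration, it lies within $4\sqrt{2B\Lambda}$ of $\Phi(j)$ except with probability $2e^{-\Lambda}$. For the remaining terms,

$$\mathbb E\sqrt{Z(j)-Z'(j)}\le\sum_{g:\ |a_g|_{\le j}^2>16B}e^{-|a_g|^2_{\le j}/8}\le e^{-B}.$$

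So $Z(j)\le2Z'(j)$ except with probability $e^{-B}$. By (3), outside a rare event,

$$|\ln Z(j)-\Phi(j)|\le7B/J\quad\text{for all }j. \tag{4}$$

**Sampling.** Call $j$ critical if $\lfloor J\Phi(j)/B\rfloor\ne\lfloor J\Phi(j-1)/B\rfloor$. Partition the coordinates into critical singletons and maximal runs of noncritical positions. There are at most $2J+1$ blocks, and $\Phi$ drops by less than $B/J$ across each run. The partition depends only on $U$ and $v$. On each block, take the Poisson sample of $N(v,I/B)$ restricted to that block. This gives $y$ the required law.

**Description.** List the block boundaries, using $O(J\Lambda)$ bits. Describe each block contained in $\{1,\dots,m\}$ by its rank under $N(u,I/B)$. By Lemma 6, these ranks take $O(B|v-u|^2_{\le m}+J\Lambda)$ bits in total.

At most one block $(j_0,j_1]$ has $j_0<m<j_1$, and it must be a run. Let $q$ be its conditional density given $y_{\le j_0}$ under the uniform mixture of the laws $N(g,I/B)$, $g\in U$. The decoder knows $q$, and $q$ is independent of this block's process. At the sample, the ratio of the sampling density to $q$ is $Z(j_0)/Z(j_1)$. By (4), this ratio is at most $e^{15B/J}$. Lemma 6 therefore describes the whole block in $O(B/J)$ bits, and the decoder discards the coordinates beyond $m$. ∎

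### B.3 Signatures

For a matrix $W$ with $n$ columns and a set $P$ of coordinates, define

$$S_{W,P}(z)_l=\sum_{i\in P}\operatorname{round}(QW_{li}z_i/\rho)\pmod{Q^2}.$$

This can be maintained as coordinates join $P$, using $O(\Lambda)$ bits per row.

Let $H$ be a standard Gaussian matrix with $100k$ rows, and let $\vartheta_l$ be independent uniform offsets in $[0,1)$. Bit $l$ of the *signature* of $z$ on $P$ records whether the fractional part of $S_{H,P}(z)_l/Q+\vartheta_l$ is below $1/2$. Two signatures *match* if they differ in at most a quarter of their bits.

**Lemma 8.** *Fix $z$, $u$ and $P$. If $|z-u|_P\le\rho/100$, their signatures fail to match with probability at most $e^{-8k}$. If $|z-u|_P>\rho$, they match with probability at most $e^{-8k}$.*

*Proof.* Let $X\sim N(0,|z-u|_P^2/\rho^2)$. Averaging over the offset, a bit differs with probability $\mathbb E[2\operatorname{dist}(X,\mathbb Z)]$, up to a rounding error of $2n/Q\le0.01$.

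In the first case the probability is at most $0.03$. In the second, the expansion

$$2\operatorname{dist}(X,\mathbb Z)=\frac12-\frac4{\pi^2}\sum_{j\ge1\text{ odd}}\frac{\cos2\pi jX}{j^2}$$

shows that it is at least $\frac12-\frac12e^{-2\pi^2}-0.01>0.47$. The bits are independent, so Hoeffding's inequality gives both claims. ∎

## C Construction of the Sketch

We first describe a logical state, and then its lossless encoding in bits.

### C.1 Items

Put $w_{T+1}=0$. An *item* is a triple $i=(x,\tau,a)$ with $1\le x\le\tau\le T$ and $1\le a\le d$. It is *born* at $x$ and has *expiry* $\tau$. Number the $n$ items in order of birth.

The *lift* of a signal $g$, padded with zeros if necessary, is the vector

$$\bar g_{(x,\tau,a)}=\sqrt{w_\tau(x)-w_{\tau+1}(x)}\;g_{x,a}.$$

Let $R_t$ be the set of items with $x\le t\le\tau$. The sum over $\tau$ telescopes, so $|\bar g|_{R_t}=\|g\|_t$.

Write $z=\bar f$. Let $U$ be the family of lifts of all members of all the sets $\mathcal C_t$, so that $|U|\le e^B$. For the analysis, let $u_t\in U$ be the lift of a member of $\mathcal C_t$ nearest to $f$. Call $t$ *good* if $|z-u_t|_{R_t}\le1$.

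### C.2 Pieces and Masses

Fix a balanced binary tree of intervals with root $\{1,\dots,T\}$. The state has a *horizon* $h$ and a collection of disjoint *active* intervals of this tree that cover $\{h,\dots,T\}$. Initially $h=1$ and the root is active.

Each active interval $I$ has one *open piece*, which collects the arriving items with expiry in $I$. Its *label* consists of $I$ and the index of the next item at the moment it was opened. For every possible label, the seed contains independent copies of:

- a signature matrix $H$ and offsets $\vartheta$;
- a standard Gaussian matrix $G$ with $k$ rows and $n$ columns;
- the Poisson processes used in Appendix C.3.

An open piece with item set $P$ stores the *buffers* $S_{H,P}(z)$ and $S_{G,P}(z)$.

The state also holds *closed pieces*. Each stores its label, its last item, its signature, a vector $a\in\mathbb R^k$, and those coordinates of a vector $y\in\mathbb R^P$ whose expiry is at least $h$. The label and the last item determine $P$.

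A vector $u\in U$ *matches* a piece if its signature on $P$ matches that of $z$. Define

$$\operatorname{mass}(u)=e^{kN(u)}/|U|,$$

where $N(u)$ is the number of stored closed pieces that $u$ matches. An open piece is *supported* if the vectors matching it have total mass at least $e^{-2k}$. An empty piece is always supported.

To *draw a proxy* for a supported piece, choose a matching $u$ with probability proportional to its mass. Each pair of a label and a drawing occasion uses its own random number from the seed.

### C.3 Events and Closing

There are two kinds of event.

- **Arrival of item $i$.** If its expiry lies in an active interval, add it to that interval's open piece. Otherwise discard it.
- **Advance.** Increase $h$ by one. Delete all pieces and active intervals with $\max I<h$, and all stored coordinates of the vectors $y$ with expiry below $h$.

Before each event, draw a proxy for every open piece. After the event, close unsupported pieces one at a time, in a fixed order and updating masses each time, until all open pieces are supported.

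To close a piece, let $v\in\mathbb R^P$ be the restriction of its proxy. If the event just added item $i$ to this piece, set $v_i=z_i$. Put $r=z_P-v$, and restrict $G$ to the columns in $P$. Then:

1. **Store the signature** of $z$ on $P$.
2. **Blur the proxy.** Draw $y\sim N(v,I/B)$ as follows. For the last item of $P$, use a one-dimensional Poisson sample. For the other items, listed by decreasing expiry with ties broken by index, use Lemma 7. On those items $v$ agrees with a member of $U$.
3. **Sketch the residual.** Represent $S_{G,P}(z)-S_{G,P}(v)$ by integers in $(-Q^2/2,Q^2/2]$, and multiply by $\rho/Q$ to obtain $\hat a$. Let $a$ be the Poisson sample of $N(\hat a,\rho^2I)$.
4. **Reopen.** If $I$ now has $\Lambda$ closed pieces and is not a singleton, replace it as an active interval by those of its children that meet $\{h,\dots,T\}$, each with an empty open piece. Otherwise open an empty piece on $I$.

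The buffers and the proxy of the closed piece are discarded.

### C.4 Storage, Update and Readout

A *description* of the state lists the following, in self-delimiting form:

- the horizon, the labels and the last items;
- all buffers and signatures, verbatim and at fixed length;
- one reference vector $u\in U$;
- for each closed piece, the rank of $a$ under $N(0,\rho^2I)$;
- for each closed piece, a code relative to $u$ for the stored coordinates of $y$, in the formats of Lemmas 6 and 7.

The state *fits* if it has at most $J_1=10003J$ closed pieces and has a description of at most $C_1B$ bits. The constant $C_1$ is fixed in Appendix D.3. Whether the state fits is decided by exhaustive search.

**Update at time $t$.** Decode $c_{t-1}$. Advance if $h<t$. Process the items born at $t$. Then advance until the state fits, and let $c_t$ be its shortest description. This terminates because the state is empty when $h=T+1$.

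**Readout at time $t$.** Abstain if $h>t$. Otherwise, on a scratch copy of the state, draw proxies for all nonempty open pieces and apply steps 2 and 3 to them. These scratch closings do not affect later updates. Every item of $R_t$ now lies in exactly one piece. On that piece, set

$$\tilde z=y+G^\top a/k .$$

Return

$$\tilde f^{(t)}_{x,a}=\frac1{w_t(x)}\sum_{\tau\ge t}\sqrt{w_\tau(x)-w_{\tau+1}(x)}\;\tilde z_{(x,\tau,a)},$$

with value zero where $w_t(x)=0$. For every signal $\varphi$,

$$\langle\tilde f^{(t)}-f,\varphi\rangle_t=\langle\tilde z-z,\bar\varphi\rangle_{R_t}. \tag{5}$$

## D Analysis of the Sketch

Fix the signal $f$. The vectors $z$ and $u_t$ are then deterministic.

### D.1 Masses and Proxies

**Lemma 9.** *The total mass is always at most 2, and each $u\in U$ matches at most $2J$ stored closed pieces. Outside a rare event, every proxy $u$ drawn for a piece $P$ satisfies $|z-u|_P\le\rho$.*

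*Proof.* The total mass starts at 1, and deletions lower it. A closing multiplies a mass below $e^{-2k}$ by $e^k$, so it adds less than $e^{-k}$. Closed pieces are nonempty and disjoint, so there are at most $n\le e^k$ closings. Thus the total is at most 2. It follows that $e^{kN(u)}\le2e^B$, which gives $N(u)\le2J$.

For the last claim, fix a label and an occasion, meaning an event number or a readout time. Consider a modified run in which the piece with this label is never tested, never closed, and never given a proxy. The modified run agrees with the true run until the true run closes this piece. Its total mass is also at most 2.

No decision in the modified run reads this piece's $(H,\vartheta)$, because buffers have fixed length in a description. The item set and the masses at the chosen occasion are therefore independent of $(H,\vartheta)$. By Lemma 8, the matching vectors at distance greater than $\rho$ have expected total mass at most $2e^{-8k}$.

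The true run draws only from a matching mass of at least $e^{-2k}$. So it draws such a vector on this occasion with probability at most $2e^{-6k}$. There are $(dT)^{O(1)}$ labels and occasions, and a union bound finishes the proof. ∎

### D.2 The Good Event

Number the closings in order. When analyzing the readout at $t$, take the closings through time $t$, followed by the scratch closings of that readout.

Let $\mathcal F_j$ be generated by all signature matrices and offsets, all random numbers used for proxies, and the matrices $G$ and Poisson processes of the first $j-1$ closed pieces. No decision uses a piece's $G$ or its processes before that piece closes. Hence the label, item set and vector $v$ of the $j$th piece are $\mathcal F_j$-measurable, and its $G$ and processes are fresh. Conditionally on $\mathcal F_j$, the quantities

$$G,\qquad\xi=\sqrt B\,(y-v),\qquad\zeta=(a-\hat a)/\rho$$

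are independent and standard Gaussian. Put $a^\circ=Gr+\rho\zeta$ and $\nu^2=|r|^2+\rho^2$, so that $a^\circ\sim N(0,\nu^2I)$.

Let $\mathcal E$ be the event that all of the following hold.

- **(E1)** Every proxy is within $\rho$ of $z$ on its piece. In particular, $|r|\le\rho$ at every closing.
- **(E2)** For every $t$ and every closed piece with $|z-u_t|_P\le\rho/100$, the vector $u_t$ matches the piece.
- **(E3)** At every closing, including scratch closings,
$$\|G\|_F^2\le2kn,\qquad|Gr|^2\le2k|r|^2,\qquad\Big|\frac{|a^\circ|^2}{k\nu^2}-1\Big|\le4\sqrt{\Lambda/k}.$$
- **(E4)** At every closing, the rank of $a$ takes $O(|\hat a|^2/\rho^2+\Lambda)$ bits.
- **(E5)** For every $t$ and every piece closed by time $t$, the coordinates of $y$ in $P\cap R_t$ have a code relative to $u_t$ of $O(B|v-u_t|^2_{P\cap R_t}+B/J)$ bits.

Each failure is rare. For (E1), use Lemma 9. For (E2), use Lemma 8 and a union bound over times, labels and last items. For (E3), use chi-squared tail bounds conditionally on $\mathcal F_j$. For (E4) and (E5), use Lemmas 6 and 7 under the same conditioning. Lemma 7 applies because, apart from the last item, $P\cap R_t$ is a prefix in the order of decreasing expiry.

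These bounds do not depend on $C_1$. For large $C_0$ we obtain $\Pr[\mathcal E]\ge1-1/(2T)$.

On $\mathcal E$, the unreduced integers in step 3 have magnitude at most $Q\sqrt{2k}+n<Q^2/2$. The modular reduction therefore does not change them, and

$$|\hat a-Gr|\le\sqrt k\,n\rho/Q,\qquad|\hat a|^2\le4k\rho^2. \tag{6}$$

### D.3 Size: Proof of Theorem 5(a)

Assume $\mathcal E$ and let $t$ be good. We show that the state fits whenever it is tested with $h=t$ during an update at a time at most $t$. The horizon then cannot pass $t$ before the readout at $t$.

**Counting closed pieces.** Every stored piece has $\max I\ge t$, and is of one of three kinds.

1. Its interval has $\min I<t$. Such an interval contains $t$ and is not a singleton. There are at most $\lceil\log_2T\rceil\le\Lambda$ such intervals, each with at most $\Lambda$ closed pieces. This gives at most $J$ pieces.
2. It has $\min I\ge t$ and $|z-u_t|_P>\rho/100$. These pieces are disjoint subsets of $R_t$, and $|z-u_t|_{R_t}\le1$. This gives at most $10^4J$ pieces.
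3. It has $\min I\ge t$ and $|z-u_t|_P\le\rho/100$. By (E2), the vector $u_t$ matches it. By Lemma 9, this gives at most $2J$ pieces.

The total is at most $J_1$.

**Counting open pieces.** Every active interval other than the root has a parent whose $\Lambda$ closed pieces are still stored. So there are at most $1+2J_1/\Lambda=O(\Lambda)$ open pieces.

**Counting bits.** Take $u_t$ as the reference, which costs $O(B)$ bits. The horizon, labels and last items cost $O(J\Lambda)$. The buffers cost $O(\Lambda\cdot k\Lambda)$. The signatures cost $O(Jk)$, as do the vectors $a$, by (E4) and (6). Each of these amounts is $O(B)$.

For the vectors $y$, (E1) and disjointness give

$$\sum_P|v-u_t|^2_{P\cap R_t}\le2J_1\rho^2+2|z-u_t|^2_{R_t}=O(1).$$

By (E5), they also cost $O(B)$ in total. The state therefore fits when $C_1$ is a sufficiently large absolute constant. ∎

### D.4 Accuracy: Proof of Theorem 5(b)

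For the $j$th closing, put $G^\circ=G-a^\circ r^\top/\nu^2$. Conditionally on $\mathcal F_j$, this Gaussian matrix is uncorrelated with $a^\circ$, and hence independent of it. Its rows are independent, with covariance $I-rr^\top/\nu^2\preceq I$. Since $z_P=v+r$,

$$y+\frac{G^\top a}k-z_P=\underbrace{\frac\xi{\sqrt B}+\frac{G^{\circ\top}a^\circ}k}_{X_j}+\underbrace{\Big(\frac{|a^\circ|^2}{k\nu^2}-1\Big)r+\frac{G^\top(\hat a-Gr)}k}_{\beta_j}.$$

**The remainders.** On $\mathcal E$, (E1), (E3), (6) and (3) give

$$|\beta_j|\le4\rho\sqrt{\Lambda/k}+\sqrt2\,n^{3/2}\rho/Q\le5\sqrt{\Lambda/B}.$$

The state at a readout fits, so it has $O(J)$ pieces. They are disjoint, so their remainders together have norm $O(\sqrt{\Lambda^3/B})=O(\sqrt{\alpha/B})$.

**The Gaussian terms.** Let $X_j'=X_j$ if $|a^\circ|^2\le4k\rho^2$, and let $X_j'=0$ otherwise. On $\mathcal E$ we have $X'_j=X_j$. Given $\mathcal F_j$ and $a^\circ$, the vector $X'_j$ is centered Gaussian with covariance at most $(1/B+4\rho^2/k)I\preceq(5/B)I$.

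Let $q$ equal $\bar\varphi$ on $R_t$ and zero elsewhere. For every real $\lambda$,

$$\exp\Big(\lambda\sum_{j\le m}\langle X'_j,q\rangle_{P_j}-\frac{5\lambda^2}{2B}\sum_{j\le m}|q|^2_{P_j}\Big)$$

is a supermartingale in $m$. There are at most $n$ closings, and $\sum_j|q|^2_{P_j}\le\|\varphi\|_t^2$. Therefore

$$\Pr\Big[\Big|\sum_j\langle X_j',q\rangle_{P_j}\Big|>\sqrt{10\alpha/B}\,\|\varphi\|_t\Big]\le2e^{-\alpha}.$$

If the memory answers at $t$, no deleted piece meets $R_t$, so deleted pieces contribute nothing to the sum. Adding the remainders and using (5) proves (b). ∎

## E Proofs of the Main Results

### E.1 Covering under the Envelope

We use one published fact [23]. If $X$ is a random vector with finite variance and $\xi$ is an independent standard Gaussian vector, then $\gamma\mapsto I(X;\sqrt\gamma X+\xi)$ is concave on $[0,\infty)$. Information is measured in nats.

**Lemma 10.** *Fix $s$ and a nonempty set $A\subset\{s,\dots,T\}$, and put $W(x)=\max_{\tau\in A}w_\tau(x)$ for $x\le s$. Let $\mathcal S\subset(\mathbb R^d)^s$. Suppose that, for every $\tau\in A$, the set $\mathcal S$ is covered by $2^b$ balls of radius 1 in the $w_\tau$-weighted norm. Then it is covered by at most $e^{8\kappa b}$ balls of radius $10\sqrt\kappa$ in the $W$-weighted norm.*

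*Proof.* Discard the coordinates where $W=0$. If the conclusion fails, then $\mathcal S$ contains $\lceil e^{8\kappa b}\rceil$ points at pairwise distance greater than $10\sqrt\kappa$. Let $X$ be uniform on them.

For weights $v\le W$, put $Y^v_x=\sqrt{b\,v(x)}\,X_x+\xi_x$, with independent standard Gaussian $\xi_x$. By the chain rule,

$$\mathcal I(v):=I(X;Y^v)=\sum_xI(X_x;Y^v_x\mid Y^v_{<x}).$$

Let $\mathcal I_x$ denote the $x$th term when $v=W$.

The $x$th term for general $v$ is the differential entropy of $Y^v_x$ given $Y^v_{<x}$, minus that of $\xi_x$. One can generate $Y^v_{<x}$ from $Y^W_{<x}$ by scaling and adding independent noise. Conditioning on $Y^W_{<x}$ instead can therefore only lower the term. By concavity, the lowered term is at least $(v(x)/W(x))\,\mathcal I_x$. With $\lambda$ from (2), this gives

$$\sum_\tau\lambda_\tau\mathcal I(w_\tau)\ge\sum_x\mathcal I_x\sum_\tau\lambda_\tau\frac{w_\tau(x)}{W(x)}\ge\mathcal I(W).$$

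Let $g$ be the center nearest to $X$ in the cover for $\tau$. Comparing with the channel output at input $g$ gives

$$\mathcal I(w_\tau)\le H(g)+I(X;Y^{w_\tau}\mid g)\le b\ln2+b/2 .$$

Hence $\mathcal I(W)\le2\kappa b$.

On the other hand, nearest-neighbor decoding of $X$ from $Y^W$ errs with probability at most $2e^{8\kappa b}e^{-100\kappa b/8}<1/2$. Fano's inequality gives $\mathcal I(W)\ge4\kappa b-\ln2>2\kappa b$, a contradiction. ∎

### E.2 Upper Bounds

*Proof of the upper bound in Theorem 1.* Fix a task that has an admissible signal, and put $E=100\kappa$. For $x\le t$ define

$$w'_t(x)=\frac1E\max\{w_\tau(x):\tau\in A,\ \tau\ge t\},$$

where an empty maximum is zero. This family is fading.

Apply Lemma 10 to the length-$t$ prefixes of admissible signals, using the truncated codebooks of the query times $\tau\ge t$. It gives a set $\mathcal C_t$ of size at most $e^{8\kappa b}$ within $w'_t$-distance 1 of every such prefix. If no query time remains, take $\mathcal C_t=\{0\}$.

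Put $b_0=b+\ln^5(2dT/\delta)$. Run the sketch of Theorem 5 for $w'$ with

$$B=C_2Eb_0/\delta^2,\qquad\alpha=\max\{\ln^3(dTB),\ b+2\ln(2T)\}.$$

For large $C_2$ its hypotheses hold. On an admissible signal, it answers at every time on the event $\mathcal E$. At $t\in A$, output the codeword $g^{(t)}\in\mathcal G_t$ nearest to $\tilde f^{(t)}$ in $\|\cdot\|_t$.

Given $\varphi$, put $\varphi'_x=\varphi_xw_t(x)/w'_t(x)$, with $0/0=0$. The $w_t$-inner product with $\varphi$ equals the $w'_t$-inner product with $\varphi'$. Since $w_t\le Ew_t'$, the $w'_t$-norm of $\varphi'$ is at most $\sqrt E\|\varphi\|_t$.

Let $g^*\in\mathcal G_t$ attain $e_t(f)$. Apply Theorem 5(b) to $\varphi'$ for each $\varphi=g-g^*$, where $t\in A$ and $g\in\mathcal G_t$. The total failure probability is at most

$$\frac1{2T}+2T\,2^be^{-\alpha}\le\frac1T .$$

Since $\kappa\le T$, we have $\alpha=O(b_0+\ln^3C_2)$. So for large $C_2$, outside the failure event,

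$$2\,|\langle\tilde f^{(t)}-f,g-g^*\rangle_t|\le2C\sqrt{\alpha E/B}\,\|g-g^*\|_t\le\delta\,\|g-g^*\|_t .$$

Take $g=g^{(t)}$. It is at least as close to $\tilde f^{(t)}$ as $g^*$ is, so

$$\|f-g\|_t^2-\|f-g^*\|_t^2\le2\langle\tilde f^{(t)}-f,g-g^*\rangle_t\le\delta\big(\|f-g\|_t+\|f-g^*\|_t\big).$$

Factoring the left side gives (1). ∎

*Proof of Theorem 3.* Use the same argument with $E=1$ and $w'=w$. Take $\mathcal C_t=\mathcal G_t$ for $t\in A$, and $\mathcal C_t=\{0\}$ otherwise. Abstain whenever the sketch does. Theorem 5 requires no admissibility assumption. ∎

### E.3 Lower Bounds

We use two elementary facts.

First, $\mathbb R^{6b}$ contains a set $V$ of $2^b$ unit vectors with pairwise inner products at most $1/2$. To find them, choose normalized sign vectors greedily. By Hoeffding's inequality, each choice excludes at most a fraction $e^{-6b/8}\le2^{-b}$ of the candidates.

Second, suppose that each of $2^L$ signals can be identified from an $M$-bit state and the seed with probability at least $1/2$. Then some fixed seed identifies at least half of the signals, so $M\ge L-1$.

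*Proof of the lower bound in Theorem 1.* Take $s$, $A$ and $\sigma$ attaining the maximum in Definition 2, and put $W=\max_{\tau\in A}w_\tau$. Draw $K=\lceil\kappa/50\rceil$ independent times $x_i$, with $\Pr[x_i=x]=\sigma_xW(x)/\kappa$. Let $\tau_i$ be the first time in $A$ with $w_{\tau_i}(x_i)=W(x_i)$. Define

$$\ell_i=\sum_{j\ne i}\frac{w_{\tau_i}(x_j)}{W(x_j)}.$$

Conditioning on $x_i$ and using the constraint on $\sigma$ gives $\mathbb E\ell_i\le(K-1)/\kappa\le1/50$. By Markov's inequality, some outcome has at least $K/2$ indices with $\ell_i\le1/25$. Keep only these indices. Their $x_i$ are distinct, and so are their $\tau_i$, because a coincidence would force $\ell_i\ge1$.

For arbitrary $v_i\in V$, set $f_{x_i}=5v_i/\sqrt{W(x_i)}$, and let $f$ vanish elsewhere. Query at the times $\tau_i$. Let $\mathcal G_{\tau_i}$ consist of the $2^b$ possible values at position $x_i$, with zeros elsewhere. Then $e_{\tau_i}(f)^2\le25\ell_i\le1$, so every such $f$ is admissible.

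Any output satisfying (1) is within distance 2 of $f$ at time $\tau_i$. The possible values at $x_i$ are at least 5 apart in that norm, so the output determines $v_i$. All inputs after time $s$ vanish, so $c_s$ and the seed determine all these outputs. Hence $M\ge Kb/2-1\ge\kappa b/100-1$. ∎

*Proof of Proposition 4.* Here $w\equiv1/2$. Put $K=\lfloor1/(32\delta^2)\rfloor$. Let $f$ consist of $K$ consecutive blocks $v_i/\sqrt K$, with $v_i\in V$, followed by zeros.

For $1\le i\le K$, query at time $6bK+i$, which is at most $T$. The codebook at that time consists of the members of $V$ placed on block $i$, with zeros elsewhere.

The correct codeword has squared distance $1-1/\sqrt K$ from $f$, so $f$ is admissible. Every other codeword has squared distance at least $1-1/(2\sqrt K)$. The distances differ by at least $1/(4\sqrt K)>\delta$, so (1) forces the correct codeword. The state at time $6bK$ therefore determines every $v_i$, and $M\ge Kb-1\ge b/(64\delta^2)-1$. ∎

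### E.4 Values of the Breadth

*Proof of Proposition 2.* Breadth is unchanged when all weights are multiplied by the same positive constant.

1. The earliest time in $A$ dominates all the others on $\{1,\dots,s\}$. So (2) holds with a single coefficient equal to 1.

2. Scale the weights to be indicators. For the lower bound, take $s=\theta+\ell$, $A=\{s,\dots,s+\theta\}$ and $\sigma\equiv1/\ell$. For the upper bound, consider the windows of times in $A$ that meet $\{1,\dots,s\}$, viewed as intervals of $\ell$ integers. They lie in a range of length at most $\theta+2\ell$. A minimal subfamily with the same union covers each point at most twice, so it has at most $2(\theta+2\ell)/\ell$ members. Give each member coefficient 1 in (2).

3. The nonzero weights lie between $2/(\theta+1)$ and $\theta^{-1/2}$, and their sum is at most $\pi$. For the lower bound, take $s=\theta$, $A=\{\theta,\dots,2\theta-1\}$ and $\sigma\equiv1/\pi$. Each $x\le\theta$ then receives weight $\theta^{-1/2}$ at some time in $A$. For the upper bound, the earliest window in $A$ contains the part of every later window that lies in $\{1,\dots,s\}$. Giving it coefficient $(\theta+1)/(2\sqrt\theta)\le\sqrt\theta$ satisfies (2). ∎
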